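# The price of time-invariant incentives for cooperation on regular networks

Claude

*Autonomous unpublished manuscript*

## Abstract

An institution that rewards cooperators or fines defectors must decide whether to vary the incentive over time. For the prisoner's dilemma on regular networks, pair approximation predicts that a constant incentive minimizes the cumulative quadratic cost of reaching a target level of cooperation. In this work, we determine how far constant incentives can be improved upon in the exact stochastic dynamics. We fix the degree, the game and the target, start from independent random strategies, and consider uniform incentives that never fall below the threshold for cooperation, assumed positive. For small selection strength $\omega$, we construct connected regular networks on which a protocol with a single switch is cheaper than every constant incentive by a factor of order $\omega^{-2/3}$. We also prove that this order is the largest possible: on every connected regular network with at least $1/\omega$ individuals, no protocol beats the constant incentive $\omega^{-1/3}$ by more. In contrast, the level given by pair approximation can be too expensive by a factor of order at least $1/\omega$. The results hold for both reward and punishment under death-birth, birth-death, imitation and pairwise-comparison updating.

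## 1. Introduction

Population structure can favor cooperation, but only for suitable update rules and sufficiently large benefits [1]. Otherwise an institution has to intervene, and it becomes important to know how cheaply this can be done. Wang, Chen and Szolnoki posed this question as an optimal control problem for well-mixed populations [2].

Wang, Chen, Xiao, Szolnoki and Vasconcelos then studied the prisoner's dilemma on regular networks [3]. They reduced the dynamics to one differential equation by pair approximation and minimized the integral of the squared expenditure. For four update rules, and for both reward and punishment, their optimal incentive is constant in time and equals twice the threshold needed for cooperation. Its cost is of order $N^2/\omega$, where $N$ is the population size and $\omega$ the selection strength.

A constant optimum was later obtained for combined reward and punishment as well [4]. State-dependent protocols have been derived for populations with payoff-observation errors [5] and for node-wise control on multilayer networks [6]. All these works optimize deterministic equations. Exact stochastic costs have been analyzed in well-mixed populations [7], and differential equation limits have been proved for uncontrolled games on particular classes of networks [8, 9]. To our knowledge, earlier work gives no sharp bound on what a constant incentive can lose in the stochastic process on a regular network.

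Our work determines this loss up to a constant factor. We keep the game, the update rules and the cost index of [3], including the requirement that incentives stay at or above a positive threshold, and we remove the pair approximation. Over connected networks of a fixed degree with $N\ge1/\omega$, the largest possible saving from varying the incentive is of order $\omega^{-2/3}$. One switch suffices to attain it. We also find the worst-case loss of each sufficiently large constant incentive, which is smallest for incentives of order $\omega^{-1/3}$.

## 2. Results

We consider $N$ individuals on a connected simple network of degree $k\ge3$. They play the prisoner's dilemma with benefit $b$ and cost $c$, and they update by the death-birth (DB), birth-death (BD), imitation (IM) or pairwise-comparison (PC) rule. The incentive thresholds found in [3] are

$$
\mu_c=c-\frac bk\ \ (\mathrm{DB}),\qquad \mu_c=c\ \ (\mathrm{BD,\ PC}),\qquad \mu_c=c-\frac b{k+2}\ \ (\mathrm{IM}).
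$$

As in [3], we assume $\mu_c>0$. The pair approximation optimum is then $2\mu_c$.

A *protocol* is a measurable function of time with $\mu_c\le\mu(t)\le1/(2k\omega)$. The upper limit keeps fitness positive. Initially, individuals cooperate independently with probability $p_0>0$. The goal is to raise the expected fraction $p_C(t)$ of cooperators to $1-\delta$, where $0<\delta<1-p_0$. We write $J[\mu]$ for the cumulative cost, defined in section 4, and $J^*$ for its infimum over all protocols.

Throughout, we fix $k,b,c,p_0,\delta$, the update rule and the type of incentive, and $\omega$ is sufficiently small in terms of these data. All constants, including those in $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$, depend only on these data. Complete proofs are in the supplementary material.

### 2.1. A lower bound for all incentive protocols

**Theorem 1.** *There is a constant $\mu_1$ such that, on every connected $k$-regular network with $N\ge1/\omega$, every constant protocol $\mu\ge\mu_1$ satisfies*

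$$
\frac{N^2}{\omega}\lesssim J^*\le J[\mu]\lesssim\frac{N^2}{\omega^2}
\qquad\text{and}\qquad
J[\mu]\lesssim\Big(\mu^2+\frac1{\omega\mu}\Big)J^*. \tag{1}
$$

*In particular, $J^*\gtrsim\omega^{2/3}J[\omega^{-1/3}]$.*

Thus no protocol improves on the order $N^2/\omega$ predicted in [3]. The two terms in the last bound of (1) correspond to two ways of beating a constant incentive. A competing protocol can stay below the level $\mu$, but since it must pay at least $\mu_c$, this saves a factor $O(\mu^2)$. It can also rise above $\mu$ in short pulses. The quadratic cost limits what such pulses achieve, and the constant protocol makes up the difference by running longer. This gives the factor $O(1/(\omega\mu))$.

### 2.2. Networks on which one switch attains the bound

Our networks have two parts. One is a large expander carrying many long loops of length about $L$. The other is a necklace in which expander communities of size about $M$ alternate with long strings.

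**Theorem 2.** *There is a constant $\kappa\in(0,1)$ with the following property. For all $M,L\in[\omega^{-1/2},\omega^{-1}]$, there are arbitrarily large connected $k$-regular networks on which:*

*(a) a piecewise constant protocol with one switch has cost*

$$
J\lesssim\frac{N^2}{\omega^2}\Big(\frac1M+\omega^2L^2\Big); \tag{2}
$$

*(b) every constant protocol $\mu$ with $k\omega\mu M\le\kappa$ or $k\omega\mu L\ge\kappa$ has cost $J[\mu]\gtrsim N^2/\omega^2$.*

The two parts call for different treatment. A community is cheap to convert only while it still contains both strategies, so it needs a strong incentive early. The loops are converted by slow diffusion from the large expander, so they need a long wait, which is cheap only under a weak incentive.

Take $M=L=\omega^{-2/3}$. Every constant protocol then falls under (b), and Theorems 1 and 2 give

$$
J^*\asymp N^2\omega^{-4/3},\qquad \inf_{\mu\ \mathrm{constant}}J[\mu]\asymp N^2\omega^{-2}.
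$$

Here the protocol in (a) applies an incentive of order $\omega^{-1/3}$ for a time of order $\omega^{-2/3}$, and then an incentive of order $1$. Fitness differences are $O(\omega^{2/3})$ throughout, so selection remains weak. We conclude that

$$
\sup_G\ \frac{\inf_{\mu\ \mathrm{constant}}J[\mu]}{J^*}\ \asymp\ \omega^{-2/3}, \tag{3}
$$

where $G$ ranges over connected $k$-regular networks with $N\ge1/\omega$.

### 2.3. Comparison between constant incentive levels

For a constant protocol $\mu$, let $\Lambda(\mu)=\sup_G J[\mu]/J^*$, with the same range of networks.

**Theorem 3.** *Every constant protocol satisfies*

$$
\Lambda(\mu)\gtrsim\min\Big\{\frac1\omega,\ \mu^2+\frac1{\omega\mu}\Big\}. \tag{4}
$$

*For $\mu\ge\mu_1$, the two sides are of the same order.*

In particular, the pair approximation optimum has $\Lambda(2\mu_c)\gtrsim1/\omega$. Moreover, $\Lambda(\mu)\asymp\omega^{-2/3}$ holds exactly when $\mu\asymp\omega^{-1/3}$.

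## 3. Discussion

A constant incentive is simple to administer, and equation (3) gives the worst-case price of that simplicity on regular networks. Pair approximation sees only the degree, so it assigns one time scale to the whole population. Our networks have several time scales even though all degrees are equal. In the worst case, knowledge of the network does not help an institution that must keep its incentive constant: the level $\omega^{-1/3}$ already has a guarantee of the same order as the best level chosen for each network.

The proofs compare the game with the biased voter model and use its self-duality, which belongs to the theory of Lloyd and Sudbury (see [10, section 3.7]). DB games have been compared with modified voter models before [11], and DB and BD spreading have been compared on lattices [12]. A direct comparison of rates with the biased voter model fails for DB updating, because no incentive can protect an isolated cooperator. Lemma 5 overcomes this by a local correction to the duality function.

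Our results have limits. The extremal networks are specially designed, and we do not claim such savings on lattices or random regular networks. The statements are asymptotic and do not contradict the simulations in [3]. For constant levels below $\mu_1$, which may include $2\mu_c$, we prove only the lower bound in (4). Finally, we do not treat protocols that fall below $\mu_c$, single out individuals or react to the realized configuration.

## 4. Model and Methods

### 4.1. Prisoner's dilemma game

Let $\xi$ be the set of cooperators, and identify sets with their indicator vectors. Let $P$ be the adjacency matrix divided by $k$. Then $r_x=(P\xi)_x$ is the fraction of cooperators among the neighbors of $x$. The game gives $x$ the payoff $k(br_x-c\xi_x)$, where $b>c>0$.

### 4.2. Institutional incentives

Reward adds $k\mu(t)\xi_x$ to this payoff, and punishment subtracts $k\mu(t)(1-\xi_x)$. If $\pi_x$ is the total, the fitness of $x$ is $f_x=1-\omega+\omega\pi_x$.

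### 4.3. Strategy update rules

Time is continuous, with $N$ update events per unit time on average. Individual $x$ copies a given neighbor $y$ at rate

$$
\frac{f_y}{\sum_{z\sim x}f_z}\ (\mathrm{DB}),\qquad
\frac{f_y}{k\bar f}\ (\mathrm{BD}),\qquad
\frac{f_y}{f_x+\sum_{z\sim x}f_z}\ (\mathrm{IM}),\qquad
\frac1{k(1+e^{f_x-f_y})}\ (\mathrm{PC}),
$$

where $\bar f$ is the current mean fitness.

### 4.4. Optimizing incentives

Put $p_C(t)=\mathbb E|\xi_t|/N$ and $p_D=1-p_C$. Let $t_f$ be the first time at which $p_C=1-\delta$. The cost index of [3] is

$$
J[\mu]=\int_0^{t_f}\frac{(kNp_i(t)\mu(t))^2}{2}\,dt, \tag{5}
$$

with $p_i=p_C$ for reward and $p_i=p_D$ for punishment. We set $J[\mu]=\infty$ if the target is never reached. Since $p_C(t)$ is deterministic, protocols that depend on $p_C(t)$ are included.

---

# Supplementary Material

Sections 1–3 give estimates valid on every connected $k$-regular network. Sections 4–6 prove the three theorems. We write

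$$
s(t)=k\omega\mu(t),\qquad\text{so that}\qquad \omega\lesssim s\le\tfrac12 .
$$

The generator of the game at the current time is $\mathcal L$. The standard inner product is $\langle\cdot,\cdot\rangle$, and $\partial U$ is the set of edges leaving $U$.

## 1. Flip Rates and Cumulative Cost

### 1.1. Flip Rates

The fitness can be written as

$$
f_x=f_*+\chi_x,\qquad \chi=k\omega\,(bP+(\mu-c)I)\,\xi, \tag{S1}
$$

where $f_*=1-\omega$ for reward and $f_*=1-\omega-s$ for punishment. All fitness values are $1+O(s)$ and lie in $[1/3,5/3]$. Hence each copying rate is $(a_0/k)(1+O(s))$, where $a_0=1,\ 1,\ k/(k+1),\ 1/2$ for DB, BD, IM and PC, respectively.

Let $u_x$ be the flip rate of a defector at $x$, and $d_x$ that of a cooperator. For some constant $K_0$,

$$
|u_x-a_0r_x|\le K_0s\,r_x,\qquad |d_x-a_0(1-r_x)|\le K_0s\,(1-r_x). \tag{S2}
$$

There is also a constant $K_1$ such that, whenever $s\ge K_1\omega$,

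$$
u_x\ge a\,r_x\big(1+\theta\mathbf 1_{\{r_x<1\}}\big),\qquad
d_x\le a\,(1-r_x)\big(1-\theta\mathbf 1_{\{r_x>0\}}\big),\qquad
\theta=\frac{s}{3k+3}. \tag{S3}
$$

Here $a\in[1/4,4]$ may depend on $\xi$ and $s$, but not on $x$.

To see this, put $f_0=1+s/2$ for reward and $f_0=1-s/2$ for punishment. If $K_1$ is large, cooperators have fitness at least $f_0+s/4$ and defectors at most $f_0-s/4$. For BD, (S3) follows with $a=f_0/\bar f$. For PC, it follows with $a=1/2$, because $2/(1+e^{\mp s/2})=1\pm\tanh(s/4)$.

For the other two rules, consider a pool with a fraction $r$ of cooperators. A fitness-proportional choice picks a cooperator with probability at least $r+r(1-r)s/3$. Taking $r=r_x$ for DB and $r=(kr_x+\xi_x)/(k+1)$ for IM gives (S3) with $a=a_0$.

Under (S3), every vertex set $U$ satisfies

$$
\mathcal L|\xi\cap U|\ge a\langle U,(P-I)\xi\rangle\ge-2|\partial U|. \tag{S4}
$$

### 1.2. Cumulative Cost

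**Lemma 1.** *For a protocol with $t_f<\infty$, put $\varepsilon=\int_0^{t_f}s^2dt$. Then*

$$
\int_0^{t_f}s\,dt\gtrsim1,\qquad \varepsilon\gtrsim\omega,\qquad t_f\lesssim\frac{\varepsilon}{\omega^2},\qquad
\min\{\varepsilon,1\}\lesssim\frac{\omega^2J}{N^2}\le\varepsilon .
$$

*Proof.* We have $\sum_{x\notin\xi}r_x=\sum_{x\in\xi}(1-r_x)$, so (S2) gives $|p_C'|\le K_0s$. This proves the first claim. The next two follow from $s\gtrsim\omega$.

By (5), $\omega^2J/N^2=\frac12\int_0^{t_f}p_i^2s^2dt$. This gives the upper bound. It also gives the lower bound for punishment, since $p_D\ge\delta$ until $t_f$. For reward, it suffices to show that

$$
p_C(t)\ge p_0-O(\omega)-O\Big(\int_0^ts^2\Big), \tag{S5}
$$

because then $p_C\ge p_0/2$ until $\int_0^t s^2$ reaches a positive constant. The calculation is a generator form of the one behind the benefit-to-cost rules in [1, 13].

Expanding the copying rates by (S1) gives

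$$
\mathcal L|\xi|=\langle\xi,Q\chi\rangle+O(Ns^2).
$$

Here $Q=I-P^2$ for DB, $Q=I-P$ for BD, $Q=I-\big(\frac{I+kP}{k+1}\big)^2$ for IM, and $Q=(I-P)/2$ for PC. In each case $Q$ is positive semidefinite and has the form $(I-P)(\alpha I+\beta P)$, and $\mu_c=c-b\lambda$ with $\lambda=\beta/(k\alpha)$. Put $e_j=\langle\xi,(I-P)P^j\xi\rangle$. Since $\mu\ge\mu_c$,

$$
\langle\xi,Q\chi\rangle\ge k\omega b\,\langle\xi,Q(P-\lambda I)\xi\rangle
=k\omega b\,\big[(\alpha-\beta\lambda)e_1+\beta(e_2-e_0/k)\big].
$$

Let $\mathcal V$ generate the neutral voter model, whose flip rates are $r_x$ and $1-r_x$. Its total flip rate is $2e_0$. The diagonal entries of $P$ and $P^2$ are $0$ and $1/k$. Therefore

$$
\mathcal V\langle\xi,P\xi\rangle=-2e_1,\qquad \mathcal V\langle\xi,P^2\xi\rangle=-2(e_2-e_0/k).
$$

The bracket above is thus $\mathcal VW$, where $W=-\frac12\langle\xi,((\alpha-\beta\lambda)P+\beta P^2)\xi\rangle$. We have $|W|=O(N)$, and one flip changes $W$ by $O(1)$. By (S2), $\mathcal LW=a_0\mathcal VW+O(Ns)$. Hence

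$$
\mathcal L\big(|\xi|-k\omega bW/a_0\big)\ge-O(Ns^2).
$$

Taking expectations and integrating gives (S5). ∎

## 2. The Biased Voter Model

### 2.1. Duality

Fix $0<\gamma\le1/2$. In the biased voter model $\zeta_t$, a vertex $x\notin\zeta$ joins $\zeta$ at rate $(P\zeta)_x$. A vertex $x\in\zeta$ leaves at rate $(1-\gamma)(1-(P\zeta)_x)$. We denote the generator by $\mathcal G$, and the process started from $B$ by $\zeta^B_t$.

Applying $\mathcal G$ to either argument of $(1-\gamma)^{|A\cap B|}$ multiplies this function by $\gamma\langle B,(I-P)A\rangle$. This gives the known self-duality [10]

$$
\mathbb E(1-\gamma)^{|\zeta_t^A\cap B|}=\mathbb E(1-\gamma)^{|A\cap\zeta_t^B|}. \tag{S6}
$$

Put $z=1-p_0\gamma$ and $h(n)=(1-(1-\gamma)^n)/\gamma$. The size $|\zeta|$ rises at rate $|\partial\zeta|/k$ and falls at rate $(1-\gamma)|\partial\zeta|/k$. Consequently,

$$
\mathcal G\,h(|\zeta|)=0,\qquad
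\mathcal G\,z^{|\zeta|}=-p_0(1-p_0)\gamma^2\,\frac{|\partial\zeta|}{k}\,z^{|\zeta|-1}. \tag{S7}
$$

Without a superscript, $\zeta_t$ starts from independent sites of density $p_0$. Let $\phi_x(t)=\mathbb P(x\in\zeta_t)$ and $q_x=1-\phi_x$, and let $\phi$ be the average of $\phi_x$ over all vertices. With $Z_t=|\zeta_t^{\{x\}}|$, (S6) and (S7) give

$$
\gamma\phi_x(t)=\mathbb E\big[1-z^{Z_t}\big],\qquad
\gamma q_x(t)=\mathbb E\big[z^{Z_t}-(1-\gamma)^{Z_t}\big],\qquad
\mathbb E\,h(Z_t)=1. \tag{S8}
$$

Directly from the rates,

$$
q'\le(P-I)q,\qquad \phi'=\frac{\gamma}{kN}\,\mathbb E|\partial\zeta_t|. \tag{S9}
$$

In particular, $\phi_x\ge p_0$ for all $x$, and $\phi$ is nondecreasing.

### 2.2. Bounds on the Growth

**Lemma 2.** *On every connected $k$-regular network,*

$$
\phi'\ge\frac{p_0(1-p_0)}{k}\,\gamma^2\,(1-\phi-z^N).
$$

*Proof.* Put $Y=\mathbb E[z^{Z_t};\,0<Z_t<N]$. Every nonempty proper vertex set has a boundary edge. Thus (S7) and (S8) give $\phi_x'\ge p_0(1-p_0)\gamma Y/k$.

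We also have $z^N-(1-\gamma)^N\le z^N\gamma h(N)$ and $h(N)\,\mathbb P(Z_t=N)\le1$. Hence (S8) gives $\gamma q_x\le Y+\gamma z^N$. Combine the two bounds and average over $x$. ∎

Let $X_t$ be the simple random walk on the network with jump rate $1$.

**Lemma 3.** *For every vertex $x$, nonempty vertex set $B$ and time $T$,*

$$
\phi_x(T)\le p_0+O\big(\gamma|B|+\mathbb P_x(X_T\notin B)\big).
$$

*Proof.* Put $m=2|B|$. We may assume $\gamma m\le1$, since otherwise the claim is trivial. Let $\tau$ be the first time at which $Z_t=m$.

The quantity $(1-z^n)/\gamma$ is at most $h(n)$ for every $n$. For $n\le m$, it is also at most $p_0n\le p_0(1-\gamma)^{-m}h(n)$. By (S8) and optional stopping for $h(Z_t)$,

$$
\phi_x(T)\le p_0(1-\gamma)^{-m}+h(m)\,\mathbb P(\tau\le T)\le p_0+O(\gamma m)+m\,\mathbb P(\tau\le T).
$$

The neutral voter model run at speed $1-\gamma/2$ has the same total jump rate as the biased model in every state. Relative to it, a path with $i$ upward and $j$ downward jumps has likelihood ratio

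$$
(1-\gamma)^j(1-\gamma/2)^{-i-j}\le(1-\gamma/2)^{-(i-j)}.
$$

At time $\tau$ we have $i-j=m-1$, so this ratio is at most $e$. Hence $\mathbb P(\tau\le T)\le e\,\mathbb P^0(\tau\le T)$, where $\mathbb P^0$ refers to the neutral model at speed $1$.

Under $\mathbb P^0$, $Z_t$ is a martingale and $\mathbb P^0(y\in\zeta_T^{\{x\}})=\mathbb P_x(X_T=y)$. Therefore

$$
m\,\mathbb P^0(\tau\le T)=\mathbb E^0[Z_T;\tau\le T]\le|B|\,\mathbb P^0(\tau\le T)+\mathbb P_x(X_T\notin B).
$$

Since $|B|=m/2$, we obtain $m\,\mathbb P^0(\tau\le T)\le2\,\mathbb P_x(X_T\notin B)$. ∎

## 3. Comparison with the Game

### 3.1. Arbitrary Protocols

The next lemma bounds the effect of any protocol by that of a constant bias, plus an error for the times when the protocol is stronger.

**Lemma 4.** *For every protocol, every $\gamma\in(0,1/2]$ and every $T\ge0$,*

$$
p_C(T)\le\phi\big((1+K_0)T\big)+\int_0^T\Big(2K_0s(t)-\frac\gamma2\Big)_+dt .
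$$

*The integral is at most $2K_0^2\gamma^{-1}\int_0^Ts^2dt$.*

*Proof.* Put $g_t(\xi)=\mathbb E|\zeta_t^\xi|$. By (S6),

$$
g_t(\xi)=\sum_x\mathbb E\,h\big(|\xi\cap\zeta_t^{\{x\}}|\big).
$$

The function $h$ is increasing and concave with $h(0)=0$, so $n(h(n)-h(n-1))\le h(n)$. Hence $g_t$ is increasing in $\xi$, and

$$
\sum_{y\in\xi}\big[g_t(\xi)-g_t(\xi\setminus\{y\})\big]\le g_t(\xi)\le N. \tag{S10}
$$

Define

$$
S_+=\sum_{y\notin\xi}r_y\big[g_t(\xi\cup\{y\})-g_t(\xi)\big],\qquad
S_-=\sum_{y\in\xi}(1-r_y)\big[g_t(\xi)-g_t(\xi\setminus\{y\})\big].
$$

The backward equation reads $\partial_tg_t=S_+-(1-\gamma)S_-$, and (S10) gives $0\le S_-\le N$. At any incentive strength $s$, (S2) and $a_0\ge1/2$ yield

$$
\begin{aligned}
\mathcal Lg_t&\le(a_0+K_0s)S_+-(a_0-K_0s)S_-\\
&=(a_0+K_0s)\,\partial_tg_t+\big[2K_0s-(a_0+K_0s)\gamma\big]S_-\\
&\le(a_0+K_0s)\,\partial_tg_t+(2K_0s-\gamma/2)_+N .
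\end{aligned}
$$

Set $A(t)=\int_t^T(a_0+K_0s)$. Then

$$
\frac d{dt}\,\mathbb E\,g_{A(t)}(\xi_t)\le(2K_0s(t)-\gamma/2)_+N .
$$

The expectation equals $Np_C(T)$ at $t=T$ and $N\phi(A(0))$ at $t=0$. Since $A(0)\le(1+K_0)T$, the first claim follows. The second follows from $2K_0s\le\gamma/2+2K_0^2s^2/\gamma$. ∎

### 3.2. Sufficiently Strong Protocols

**Lemma 5.** *There are constants $\gamma_0\in(0,1/2]$ and $K_2\ge\max\{K_1,k\mu_c\}$ with the following property. Let $0<\gamma\le\gamma_0$ and $t\ge4T$. Suppose that $s\ge K_2\gamma$ on $[0,4T]$ and $s\ge K_1\omega$ on $[0,t]$. Then every vertex set $U$ satisfies*

$$
\mathbb E|\xi_t\cap U|\ge\sum_{x\in U}\phi_x(T)-4k\gamma|U|-2t|\partial U| .
$$

*Proof.* Put $\sigma=4k\gamma^2$, and take $\gamma_0$ small enough that $\sigma\le\gamma$. Define

$$
v_x=\xi_x(\gamma+\sigma r_x),\qquad \Psi(\xi,B)=\prod_{x\in B}(1-v_x).
$$

We claim that, during $[0,4T]$,

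$$
\mathcal L\Psi\le a\,\mathcal G\Psi, \tag{S11}
$$

where $\mathcal L$ acts on $\xi$, $\mathcal G$ acts on $B$, and $a$ is as in (S3). Let $n_y$ be the fraction of neighbors of $y$ that lie in $B\cap\xi$.

*Moves of $B$.* Either $v_y=0$ or $v_y\ge\gamma$, so $(1-\gamma)v_y/(1-v_y)\ge v_y$. It follows that

$$
\mathcal G\Psi/\Psi\ge\langle v,(I-P)B\rangle=\sum_{x\in B}(v-Pv)_x .
$$

For $x\in\xi$, we have $(v-Pv)_x=\gamma(1-r_x)+\frac\sigma k\sum_{y\sim x}\xi_y(1-r_y)$. For $x\notin\xi$, we have $(v-Pv)_x\ge-(\gamma+\sigma)r_x$. Hence

$$
\mathcal G\Psi/\Psi\ge S:=\sum_{y\in\xi}(1-r_y)(\gamma B_y+\sigma n_y)-(\gamma+\sigma)\sum_{y\notin\xi}r_yB_y. \tag{S12}
$$

*A cooperator $y$ flips.* Its own factor disappears if $y\in B$, and $kn_y$ neighboring factors each increase by $\sigma/k$. The relative increase of $\Psi$ is at most

$$
(1-v_yB_y)^{-1}\Big(1+\frac{\sigma}{k(1-2\gamma)}\Big)^{kn_y}-1\le(1+O(\gamma))(\gamma B_y+\sigma n_y).
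$$

If $r_y>0$, the flip rate is at most $a(1-r_y)(1-\theta)$. For large $K_2$, the factor $1-\theta$ absorbs $1+O(\gamma)$. The contribution to $\mathcal L\Psi/\Psi$ is then at most $a$ times the term for $y$ in $S$.

If $r_y=0$, then $n_y=0$ and $v_y=\gamma$. The contribution is at most $aB_y(\gamma+2\gamma^2)$. Let $j$ be the number of vertices $y\in B\cap\xi$ with $r_y=0$. Altogether, these flips exceed $a$ times the first sum in (S12) by at most $2a\gamma^2j$.

*A defector $y$ flips.* For small $\gamma_0$, the relative decrease of $\Psi$ is at least

$$
1-\big(1-(\gamma+\sigma r_y)B_y\big)(1-\sigma/k)^{kn_y}\ge(\gamma+\sigma r_y)B_y+\tfrac12\sigma n_y .
$$

For large $K_2$ we have $\theta\ge4k\gamma$, and so $(1+\theta\mathbf 1_{\{r_y<1\}})(\gamma+\sigma r_y)\ge\gamma+\sigma$. By (S3), these flips contribute at most

$$
-a(\gamma+\sigma)\sum_{y\notin\xi}r_yB_y-\frac{a\sigma}2\sum_{y\notin\xi}r_yn_y .
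$$

Each of the $j$ isolated cooperators has $k$ defecting neighbors, and these have $r_y\ge1/k$. Thus $\sum_{y\notin\xi}r_yn_y\ge j/k$. The last term is therefore at most $-2a\gamma^2j$, which cancels the excess. We obtain $\mathcal L\Psi/\Psi\le aS$, proving (S11).

*Conclusion.* Let $A_t$ be the integral of $a$ along the trajectory up to time $t$. Let $\tau\le4T$ be the stopping time at which $A_\tau=T$. Fix $x$, and put $\Phi_u(\xi)=\mathbb E\,\Psi(\xi,\zeta_u^{\{x\}})$.

By (S11), $\mathcal L\Phi_u\le a\,\partial_u\Phi_u$. Hence $\Phi_{T-A_t}(\xi_t)$ is a supermartingale until $\tau$. Using $\Psi(\xi,B)\le(1-\gamma)^{|\xi\cap B|}$ and (S8), we get

$$
1-(\gamma+\sigma)\,\mathbb P(x\in\xi_\tau)\le\mathbb E\,\Phi_0(\xi_\tau)\le\mathbb E\,\Phi_T(\xi_0)\le1-\gamma\phi_x(T).
$$

Thus $\mathbb P(x\in\xi_\tau)\ge\phi_x(T)-4k\gamma$. Sum over $x\in U$ and apply (S4) between $\tau$ and $t$. ∎

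## 4. Proof of Theorem 1

Choose a constant $K\ge K_2$ with $1/(2K)\le\min\{\gamma_0,\delta/(8k)\}$. For a constant protocol $\mu$, put $\gamma=k\omega\mu/K$. Then $\gamma\le\gamma_0$ and $4k\gamma\le\delta/2$.

Since $N\ge1/\omega$, we can choose $\mu_1\ge1$ so that $\mu\ge\mu_1$ implies $k\omega\mu\ge K_1\omega$ and $z^N\le\delta/4$. Lemma 2 then gives $\phi'\gtrsim\gamma^2$ as long as $\phi\le1-\delta/2$.

Suppose that $\phi(T)\ge1-\delta-\eta$ for some $T,\eta\ge0$. Then $\phi(T')\ge1-\delta+4k\gamma$ for some $T'\le T+O((\eta+\gamma)/\gamma^2)$. By Lemma 5, applied to the whole vertex set, the constant protocol reaches the target by time $4T'$. Lemma 1 gives

$$
J[\mu]\lesssim\frac{N^2}{\omega^2}\big(\gamma^2T+\eta+\gamma\big). \tag{S13}
$$

Taking $T=0$ and $\eta=1$ yields $J[\mu]\lesssim N^2/\omega^2$. Lemma 1 also yields $J^*\gtrsim N^2/\omega$.

Now let $\tilde\mu$ be any protocol that reaches the target, and let $t_f$ and $\varepsilon$ refer to $\tilde\mu$. If $\varepsilon>1$, then $J[\tilde\mu]\gtrsim N^2/\omega^2\gtrsim J[\mu]$, which suffices.

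Suppose that $\varepsilon\le1$. By Lemmas 4 and 1, we may use (S13) with

$$
T=(1+K_0)t_f\lesssim\varepsilon/\omega^2,\qquad \eta=2K_0^2\varepsilon/\gamma .
$$

Moreover, $\gamma\asymp\omega\mu\lesssim\varepsilon\mu$. Therefore

$$
J[\mu]\lesssim\frac{N^2\varepsilon}{\omega^2}\Big(\mu^2+\frac1{\omega\mu}+\mu\Big)
\lesssim\Big(\mu^2+\frac1{\omega\mu}\Big)J[\tilde\mu].
$$

Taking the infimum over $\tilde\mu$ proves (1). ∎

## 5. Proof of Theorem 2

In this section, $o(1)$ tends to zero with $\omega$, uniformly in $M$, $L$ and the network size.

### 5.1. The Network

We use the following result of Bollobás [14]. For each $k\ge3$ there is $\iota>0$ such that, for every large even $n$, some simple $k$-regular graph $E_n$ on $n$ vertices satisfies $|\partial S|\ge\iota\min\{|S|,n-|S|\}$ for all vertex sets $S$.

A *bead* is obtained from a connected $k$-regular graph by deleting one edge that lies on a cycle. The endpoints of that edge are the ends of the bead. A *small bead* comes from the complete graph on $k+1$ vertices, and a *string* is a sequence of small beads. A *community* is a bead that comes from $E_m$, where $m$ is an even integer in $[M,M+2]$.

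To *insert* a sequence of beads into an edge $xy$, delete $xy$ and join the beads end to end between $x$ and $y$ by new edges. This keeps a graph simple, connected and $k$-regular.

Put $\rho=(1-\delta-p_0)/(1-p_0)\in(0,1)$, and fix $w$ with

$$
2w<\rho<3w<1. \tag{S14}
$$

Take any even $n\ge\omega^{-3}$ and start from $E_n$. We call its vertex set $H$ the *hub*.

1. Insert a string of $\lceil L\rceil$ small beads into each of $\lfloor n/((k+1)\lceil L\rceil)\rfloor$ distinct edges of $E_n$. These strings are the *loops*.
2. Insert the *necklace* into one further edge of $E_n$. It consists of $\lfloor n/m\rfloor$ communities, each followed by a string of $\lceil(1-3w)m/(w(k+1))\rceil$ small beads.

The hub, the loops and the communities each contain a fraction $w+o(1)$ of all vertices. The strings of the necklace contain the remaining fraction $1-3w+o(1)$. Only two edges leave the necklace.

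### 5.2. A Protocol with One Switch

We first estimate the biased voter model on the expanders and on the loops.

*Hub and communities.* Let $\mathcal U$ be either $\{H\}$ or the family of all communities. Write $u$ for the common size of its members. Every vertex set $S$ satisfies

$$
\sum_{U\in\mathcal U}\min\{|U\cap S|,|U\setminus S|\}\le\frac2\iota|\partial S|. \tag{S15}
$$

Indeed, the deleted edges of the hub are replaced by edge-disjoint paths through the inserted beads. The ends of each community are joined by a path inside it. If $S$ separates the ends of a deleted edge, then it also cuts the corresponding path.

By (S6) and (S7), $\mathbb E(1-\gamma)^{|\zeta_t\cap U|}\le z^u$. Markov's inequality and $\gamma\le1/2$ give

$$
\mathbb P\big(|\zeta_t\cap U|<p_0u/2\big)\le e^{-p_0\gamma u/4}.
$$

Outside this event, $|U\setminus\zeta_t|\le(2/p_0)\min\{|U\cap\zeta_t|,|U\setminus\zeta_t|\}$. Also, (S9) gives $\int_0^T\mathbb E|\partial\zeta_t|\,dt\le kN/\gamma$. Together with (S15), these bounds yield

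$$
\frac1{NT}\int_0^T\sum_{U\in\mathcal U}\sum_{x\in U}q_x(t)\,dt\lesssim\frac1{\gamma T}+e^{-p_0\gamma u/4}. \tag{S16}
$$

*Loops.* Let $V(q)=\sum|q_x-q_y|$, summed over all edges $xy$ of the network. By (S9),

$$
\frac d{dt}\sum_xq_x^2\le-\frac2k\sum_{xy}(q_x-q_y)^2 .
$$

Integration and the Cauchy–Schwarz inequality give $T^{-1}\int_0^TV(q(t))\,dt\lesssim N/\sqrt T$.

Let $\nu$ be a median of $q$ on $H$. Apply the expansion of $E_n$ to the level sets of $q$, and use the triangle inequality along the inserted paths. This gives $\sum_{x\in H}|q_x-\nu|\le V(q)/\iota$.

Choose one adjacent hub vertex as the anchor of each loop. There are $O(n/L)$ loops, and a vertex anchors at most $k$ of them. The sum of $q$ over the anchors is therefore $O(n\nu/L+V(q))$.

Each loop has $O(L)$ vertices. On a loop, $q$ exceeds its value at the anchor by at most the contribution of the edges meeting that loop to $V(q)$. Since $n\nu\le2\sum_{x\in H}q_x$, we obtain

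$$
\sum_{x\in\text{loops}}q_x\lesssim\sum_{x\in H}q_x+L\,V(q). \tag{S17}
$$

*The protocol.* Let $K\ge1$ be a large constant, and put $\gamma_1=K/M$ and $\gamma_2=\omega\le\gamma_1$. Define

$$
s(t)=K_2\gamma_1\quad(t\le4M),\qquad s(t)=K_2\gamma_2\quad(t>4M).
$$

For small $\omega$, this is a protocol and $\gamma_1\le\gamma_0$.

Use (S16) for the communities with bias $\gamma_1$ and $T=M$. At some time $T_1\le M$, the sum of $q_x$ over the communities is $O(N/K)$. At that time, $q_x\le1-p_0$ on the rest of the necklace.

Next, use (S16) for the hub with bias $\gamma_2$ and $T=KL^2$. Here $\gamma_2T\ge K$ and $\gamma_2n\to\infty$. By (S17) and the bound on $V(q)$, there is a time $T_2\le KL^2$ at which the sum of $q_x$ over the hub and the loops is $(O(K^{-1/2})+o(1))N$.

Put $t=4KL^2$, which is at least $4T_1$ and $4T_2$. Apply Lemma 5 to the necklace with $(\gamma_1,T_1)$, and to its complement with $(\gamma_2,T_2)$. The error terms are $o(N)$, since both sets have two boundary edges and $N\ge\omega^{-3}$. Hence

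$$
p_D(t)\le(1-3w)(1-p_0)+O(K^{-1/2})+o(1),
$$

where the implied constant does not depend on $K$.

We have $\delta=(1-\rho)(1-p_0)$. By (S14), the right side is below $\delta$ once $K$ is fixed large and $\omega$ is small. Thus $t_f\le4KL^2$ and $\varepsilon\lesssim1/M+\omega^2L^2$. Lemma 1 proves (a).

### 5.3. Constant Protocols

Let $s$ be constant, with $sM\le\kappa$ or $sL\ge\kappa$. We may assume that it reaches the target. By Lemma 1, it suffices to rule out $s^2t_f\le\kappa^6$ for a small constant $\kappa$. The implied constants below do not depend on $\kappa$.

Suppose that $s^2t_f\le\kappa^6$. Lemma 1 gives $st_f\gtrsim1$, so $s\lesssim\kappa^6$. Put

$$
\gamma=4K_0s,\qquad T=(1+K_0)t_f,\qquad R=\kappa^2/\gamma .
$$

For small $\kappa$, we have $\gamma\le1/2$, $1\le R\lesssim1/\omega$ and $T/R^2\lesssim\kappa^2$. The integral in Lemma 4 vanishes, so

$$
\phi(T)\ge1-\delta. \tag{S18}
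$$

Let $F$ map the vertices to a Euclidean space, with $\|F(x)-F(y)\|\le1$ on every edge. The spectral theorem gives the Markov type inequality (cf. [15])

$$
\sum_x\mathbb E_x\|F(X_T)-F(x)\|^2=2\langle F,(I-e^{-T(I-P)})F\rangle\le2T\langle F,(I-P)F\rangle\le TN .
$$

Put $B_x=\{y:\|F(y)-F(x)\|\le R\}$. Then

$$
\sum_x\mathbb P_x(X_T\notin B_x)\le NT/R^2\lesssim\kappa^2N. \tag{S19}
$$

The *tent function* of an inserted sequence of $\ell$ consecutive beads equals $\min\{i,\ell+1-i\}$ on its $i$th bead, and $0$ elsewhere. We choose $F$ according to two cases.

*Case 1: $sM\le\kappa$.* Let $F$ be the tent function of the necklace. Consecutive communities are separated by order $M$ small beads. Any $2R+1$ or fewer consecutive beads therefore contain $O(R+M)$ vertices.

If $F(x)>R$, then $B_x$ lies in two such runs of beads, so $\gamma|B_x|\lesssim\kappa$. Only $O(R+M)=o(N)$ vertices of the necklace have $F(x)\le R$. The necklace contains a fraction $1-2w+o(1)$ of all vertices.

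*Case 2: $sM>\kappa$ and $sL\ge\kappa$.* Give $F$ one coordinate for each loop and each string of the necklace, equal to its tent function. No edge joins two of these strings, so $F$ changes by at most $1$ along an edge.

If $x$ lies in a string and its tent value exceeds $R$, then $B_x$ lies in that string and has $O(R)$ vertices. Hence $\gamma|B_x|\lesssim\kappa^2$. The remaining vertices form a fraction $O(R/\min\{M,L\})=O(\kappa)$ of each string. Together, these strings again contain a fraction $1-2w+o(1)$ of all vertices.

In both cases, $\gamma|B_x|\lesssim\kappa$ holds for a fraction at least $1-2w-O(\kappa)-o(1)$ of the vertices. Apply Lemma 3 and (S19) to these vertices, and use $\phi_x\le1$ for the others. We get

$$
\phi(T)\le p_0+2w(1-p_0)+O(\kappa)+o(1).
$$

Since $1-\delta=p_0+\rho(1-p_0)$ and $2w<\rho$, this contradicts (S18) for small $\kappa$ and $\omega$. This proves (b). ∎

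## 6. Proof of Theorem 3

For $\mu\ge\mu_1$, the upper bound is contained in (1). For the lower bound, put $s=k\omega\mu$. Whenever Theorem 2(b) applies, it gives together with (2)

$$
\Lambda(\mu)\gtrsim\big(1/M+\omega^2L^2\big)^{-1}.
$$

If $s\le\omega^{2/3}$, take $M=\min\{\kappa/s,1/\omega\}$ and $L=\omega^{-1/2}$. Then $sM\le\kappa$ and $M\asymp1/s$. Hence $\Lambda(\mu)\gtrsim1/(\omega\mu)\gtrsim\mu^2$.

If $s>\omega^{2/3}$, take $M=1/\omega$ and $L=\max\{\kappa/s,\omega^{-1/2}\}$. Then $sL\ge\kappa$, and $\Lambda(\mu)\gtrsim\min\{1/\omega,\mu^2\}$. In this range $\mu^2\gtrsim1/(\omega\mu)$.

For small $\omega$, both choices lie in the range allowed by Theorem 2. This proves (4). ∎
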